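# The worth of second-order information for non-convex maximum eigenvalue functions when the multiplicity is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for maximum eigenvalue functions $f=\lambda_1\circ\mathcal F$ rely on a guess of the limiting multiplicity. We ask what their second-order information is worth when no such guess is made. Let $\mathcal F$ have bounded first and second derivatives and let $f$ be bounded below. We consider deterministic methods which see only the eigenvalues within $\epsilon$ of the largest one, and which have to find an $\epsilon$-enlarged subgradient of norm at most $\sigma$, where $\sigma^2\le\epsilon\le\sigma$. In high dimension, and up to factors logarithmic in $1/\sigma$ and in the matrix size, the worst-case number of evaluations is $\epsilon^{-1/2}\sigma^{-2}$ with first-order information and $\epsilon^{-2/3}\sigma^{-4/3}$ with second-order information. Derivatives of higher order bring no further gain. The second bound is attained with convex quadratic tangent programs on Euclidean balls, and without transversality, strict complementarity or a spectral gap.

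**Key words.** Eigenvalue optimization, spectral bundle method, $\epsilon$-enlarged subdifferential, evaluation complexity, lower bounds.

## 1. Introduction

We consider the eigenvalue program

$$\text{minimize}\quad f(x)=\lambda_1(\mathcal F(x)),\quad x\in\mathbb R^n, \tag{1}$$

where $\mathcal F:\mathbb R^n\to\mathbb S^m$ is of class $C^2$. We work throughout with the class $\mathcal P$ of operators satisfying, for all $x$ and $d$,

$$\|\mathcal F'(x)d\|\le\|d\|,\qquad \|\mathcal F''(x)[d,d]\|\le\|d\|^2,\qquad f(0)-\inf f\le1. \tag{2}$$

The spectral bundle methods of Cullum *et al.* [7], Oustry [17] and Noll and Apkarian [15] retain the eigenvalues within $\epsilon$ of $\lambda_1$, and use them to build the enlarged subdifferential $\delta_\epsilon f$. In [16], Noll and Apkarian add Newton steps in the tradition of Overton [18]. These steps depend on an *oracle* for the multiplicity of $\lambda_1$ at the limit. The authors point out that after a wrong guess, the effort spent on second-order steps may gain nothing over the first-order method. Later work such as [2,3] identifies the active structure near a sufficiently regular solution, and so also concerns the final phase.

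This suggests a question. *Does the second-order information of [16] have a value which is independent of the oracle, and which no first-order method can match?*

We show that it does, and we determine this value up to logarithmic factors. Call $x$ *$(\epsilon,\sigma)$-critical* if $\delta_\epsilon f(x)$ has an element of norm at most $\sigma$. For $\sigma^2\le\epsilon\le\sigma$, the table gives the number of evaluations which the best deterministic method needs to find such a point. The worst case is taken over $\mathcal P$ in high dimension, and powers of $\log(m/\sigma)$ are omitted. The three kinds of evaluation, all confined to the top of the spectrum, are defined in Section 3.

| evaluation | in general | $\epsilon=\sigma$ | $\epsilon=\sigma^2$ |
|---|---|---|---|
| first-order | $\epsilon^{-1/2}\sigma^{-2}$ | $\sigma^{-5/2}$ | $\sigma^{-3}$ |
| second-order | $\epsilon^{-2/3}\sigma^{-4/3}$ | $\sigma^{-2}$ | $\sigma^{-8/3}$ |
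| complete | $\epsilon^{-2/3}\sigma^{-4/3}$ | $\sigma^{-2}$ | $\sigma^{-8/3}$ |

For $\epsilon=\sigma$, second-order information thus removes the price of nonsmoothness, since $\sigma^{-2}$ is the optimal order for smooth functions with Lipschitz gradient [4]. Our method never evaluates $\mathcal F''$. The gain comes from the curvature of the eigenvalues alone.

The choice $\epsilon=\sigma^2$ yields near-stationarity in the usual sense of the Moreau envelope. Here the closest upper bound is that of Drusvyatskiy and Paquette [8], who need about $\sigma^{-3}$ first-order steps, or $\sigma^{-2}$ prox-linear steps. For (1), a prox-linear step is a semidefinite program of the full order $m$. We need about $\sigma^{-8/3}$ quadratic programs in $n$ variables. Our first-order upper bound is essentially that of [8], and is included for comparison.

Li and Pan [12] prove a lower bound of order $\sigma^{-4}$ for weakly convex functions when the whole subdifferential is returned. For nonconvex-concave minimax problems, a first-order lower bound of order $\sigma^{-3}$ is obtained in [21]; see also [19], and [23] for second-order methods. These results concern larger classes and other kinds of evaluation. To our knowledge, the second-order upper bound and both lower bounds in the table are new.

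Several of our tools are known. We use the smoothing of Nesterov [14], truncated to the leading eigenvalues as by d'Aspremont [1], and the proximal outer loop of [8]. The exponent $2/3$ comes from the ball acceleration of Carmon *et al.* [6] for convex problems, for which we give a short variant modeled on Lan's level method [10]. The damped Newton argument is in the spirit of [9]. The lower bounds use the chain technique of [4,5].

The paper is organized as follows. Section 3 fixes the information available to a method. Sections 4 and 5 study the tangent program, and Section 6 proves the upper bounds. The lower bounds are obtained in Sections 7 and 8.

## 2. Notation

Vectors carry the Euclidean norm and matrices the spectral norm. We write $X\bullet Y=\operatorname{tr}(XY)$, and $B(y,\rho)$ is a closed ball.

At a point $x$ we put $X=\mathcal F(x)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $q_1,\dots,q_m$. For a direction $d$ we put $D=\mathcal F'(x)d$ and $D_{ij}=q_i^\top Dq_j$. We always assume

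$$0<\sigma\le\tfrac12,\qquad \sigma^2\le\epsilon\le\sigma,$$

and set $L=\log(m/\sigma)$. Constants in $O(\cdot)$ are absolute, and no attempt is made to optimize them.

## 3. Three kinds of evaluation

Let $r=r(\epsilon)$ be the number of eigenvalues larger than $\lambda_1-\epsilon$. We call these eigenvalues *visible*. With $Q=[q_1,\dots,q_r]$, the enlarged subdifferential is

$$\delta_\epsilon f(x)=\{\mathcal F'(x)^\star(QYQ^\top):\ Y\succeq0,\ \operatorname{tr}Y=1\}.$$

**Definition 1.** A *first-order evaluation* at $x$ returns $\lambda_1,\dots,\lambda_r$ and the linear map $d\mapsto Q^\top DQ$. A *second-order evaluation* returns in addition the quadratic forms

$$\kappa_i(d)=2\sum_{j>r}\frac{D_{ij}^2}{\lambda_i-\lambda_j},\qquad i=1,\dots,r. \tag{3}$$

A *complete evaluation* returns moreover the germs at $x$ of $P(\cdot)$ and $P(\cdot)\mathcal F(\cdot)$. Here $P(x')$ is the spectral projector for the $r$ largest eigenvalues of $\mathcal F(x')$.

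A method knows $n,m,\epsilon,\sigma$. It may evaluate anywhere and has unlimited memory. It has to succeed for every choice of the eigenvectors.

A first-order evaluation supplies the data for steepest $\epsilon$-enlarged descent. The mean of the forms (3) is $D\bullet\hat\lambda_r''(X)D$, where $\hat\lambda_r$ is the average of the $r$ largest eigenvalues, the objective of the Newton step in [16]. To compute $\kappa_i$ one solves linear systems with $\lambda_iI-X$ on the orthogonal complement of $Q$, so the remaining eigenvalues are not needed.

*Remark.* By (2), every $g\in\delta_\epsilon f(x)$ satisfies
$$f(u)\ge f(x)-\epsilon+g^\top(u-x)-\tfrac12\|u-x\|^2\quad\text{for all }u.$$
If $x$ is $(\sigma^2,\sigma)$-critical, the minimizer of $f+\|\cdot-x\|^2$ therefore lies within $3\sigma$ of $x$. This is the link with the Moreau envelope mentioned above.

## 4. A tangent program without oracle

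Put
$$\mu=10^{-5}\epsilon/L,\qquad \nu=(\sigma\mu)^6,\qquad s(X)=\mu\log\operatorname{tr}e^{X/\mu},\qquad f_\mu=s\circ\mathcal F.$$
Then $e^{-20L}\le\mu\le\min(\epsilon,10^{-5})$, $\nu\ge e^{-126L}$ and $f\le f_\mu\le f+1$.

Let $w_i=e^{\lambda_i/\mu}/\sum_je^{\lambda_j/\mu}$ and $w_{ij}=(w_i-w_j)/(\lambda_i-\lambda_j)$, with $w_{ij}=w_i/\mu$ if $\lambda_i=\lambda_j$. The standard formulas for derivatives of spectral functions give

$$s'(X)D=\sum_iw_iD_{ii},\qquad s''(X)[D,D]=\sum_{i,j}w_{ij}D_{ij}^2-\frac1\mu\Big(\sum_iw_iD_{ii}\Big)^2. \tag{4}$$

In particular $s$ is 1-Lipschitz. By the mean value theorem, $0\le w_{ij}\le\max(w_i,w_j)/\mu$.

Define $p_i$ and $p_{ij}$, for $i,j\le r$, in the same way from the visible eigenvalues alone, and let

$$\tilde f(x)=\mu\log\sum_{i\le r}e^{\lambda_i/\mu},\qquad \tilde g(x)^\top d=\sum_{i\le r}p_iD_{ii},$$

$$\mathcal H(d)=\Big[\sum_{i,j\le r}p_{ij}D_{ij}^2-\frac1\mu(\tilde g(x)^\top d)^2\Big]+\sum_{i\le r(\epsilon/2)}p_i\kappa_i(d). \tag{5}$$

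A first-order evaluation determines $\tilde f(x)$ and $\tilde g(x)$, and $\tilde g(x)\in\delta_\epsilon f(x)$. A second-order evaluation also determines $\mathcal H$.

The bracket in (5) is nonnegative, and vanishes exactly when $Q^\top DQ$ is a multiple of the identity. It acts as a penalty in place of the linearized multiplicity constraint of [16]. The last sum is the curvature term, with the weights $p_i$ as multipliers.

**Lemma 1.** *For all $x$ and $d$,*
$$0\le f_\mu(x)-\tilde f(x)\le\nu,\qquad \|\nabla f_\mu(x)-\tilde g(x)\|\le\nu,\qquad |s''(X)[D,D]-\mathcal H(d)|\le\nu\|d\|^2.$$

*Proof.* Let $r'=r(\epsilon/2)$ and $\zeta=e^{-\epsilon/2\mu}=e^{-50000L}$. Then $w_j\le\zeta$ for $j>r'$. For $i\le r$ we have $w_i=(1-t)p_i$, where $t=\sum_{j>r}w_j\le m\zeta$. The first two errors are therefore at most $\mu m\zeta$ and $2t$.

Let $\|d\|=1$, so that $\sum_jD_{ij}^2\le1$ for each $i$. We compare (4) with (5) term by term.

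- The pairs $i,j\le r$ contribute an error of at most $2t/\mu$.
- The squared terms differ by at most $4t/\mu$.
- The omitted pairs with $i,j>r'$ contribute at most $m\zeta/\mu$.
- For $i\le r'$ and $j>r$ we have $\lambda_i-\lambda_j\ge\epsilon/2$. These pairs and their transposes contribute an error of at most $\frac4\epsilon\sum(tp_i+w_j)D_{ij}^2\le8t/\mu$.

All three errors are thus at most $15m\zeta/\mu\le\nu$. ∎

Now fix a center $c\in\mathbb R^n$ and put
$$\phi=f_\mu+\|\cdot-c\|^2,\qquad M(d)=\mathcal H(d)+\tfrac74\|d\|^2,$$
$$E(x,d)=\phi(x+d)-\phi(x)-\nabla\phi(x)^\top d.$$
The form $M$ is positive definite by Lemma 1 and the convexity of $s$. It describes $E$ up to a constant factor on a ball whose radius does not depend on eigenvalue gaps.

**Lemma 2.** *For all $x$ and $d$,*
$$\tfrac12\|d\|^2\le E(x,d)\le\|d\|^2/\mu. \tag{6}$$
*If $\|d\|\le\mu/4$, then*
$$\tfrac14M(d)\le E(x,d)\le M(d). \tag{7}$$

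*Proof.* We use Stahl's theorem [20, Theorems 1 and 2]: for symmetric $A$ and $B\succeq0$, there is a positive measure $\pi$ on $[\lambda_m(B),\lambda_1(B)]$ such that $\operatorname{tr}e^{A-tB}=\int e^{-tb}\,d\pi(b)$ for $t\ge0$.

Take $A=X/\mu$ and $B=\|D\|I-D$. For $t\ge0$ this gives
$$k(t):=s(X+tD)=\mu\log\int e^{ta/\mu}\,d\pi'(a),$$
with a positive measure $\pi'$ on $[-\|D\|,\|D\|]$. Hence $\mu k''(t)$ is the variance, and $\mu^2k'''(t)$ the third central moment, of a probability measure on this interval. Consequently
$$0\le k''\le\|D\|^2/\mu,\qquad |k'''|\le2\|D\|\,k''/\mu.$$
(An inequality of the second type is stated in [13, Lemma 2].)

Since $s$ is 1-Lipschitz, (2) gives $|f_\mu(x+d)-k(1)|\le\frac12\|d\|^2$. Therefore
$$\tfrac12\|d\|^2\le E(x,d)-\int_0^1(1-t)k''(t)\,dt\le\tfrac32\|d\|^2,$$
and (6) follows.

If $\|d\|\le\mu/4$, then $|k'''|\le k''/2$. So $k''(0)/2\le k''(t)\le2k''(0)$ on $[0,1]$, and the integral lies between $k''(0)/4$ and $k''(0)$. As $|k''(0)-\mathcal H(d)|\le\frac14\|d\|^2$ by Lemma 1, we obtain (7). ∎

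*Remark.* The Newton method in [6] assumes that the Hessians at nearby points are comparable in every direction. This fails for $s$. For $X=\operatorname{diag}(0,-1)$ and $D=\operatorname{diag}(0,1)$ we have $s''(X)[D,D]\le e^{-1/\mu}/\mu$. An off-diagonal perturbation of $X$ of small size $t$ raises this value to at least order $t^2$. We therefore use only the comparison along lines in (7), and recompute $M$ at every step.

## 5. Cauchy cuts and Newton cuts

An evaluation at $x$ gives $a(x)=\tilde f(x)+\|x-c\|^2$ and $g(x)=\tilde g(x)+2(x-c)$, with $a\le\phi\le a+\nu$ and $\|g-\nabla\phi\|\le\nu$. Since $\frac12t^2-\nu t\ge-\nu$, inequality (6) shows that
$$\ell_x(u)=a(x)-\nu+g(x)^\top(u-x)$$
is a global minorant of $\phi$.

**Definition 2.** A *$(\rho,\theta)$-cut* at $y$ is a triple $(z,b,\ell)$, where $\phi(z)\le b$, the function $\ell\le\phi$ is affine, and
$$\ell(y)\ge b+\rho\|\nabla\ell\|-\theta.$$

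Such a cut certifies that $\phi\ge b-\theta$ on $B(y,\rho)$. The next lemma shows that Newton steps give cuts with a much smaller tolerance than a Cauchy step.

**Lemma 3.**

1. *For every $\rho>0$, one first-order evaluation gives a $(\rho,\,2\rho^2/\mu+3\nu)$-cut at $y$.*
2. *If $\|y-c\|\le3$, then $O(L)$ second-order evaluations give a $(\mu/8,\,6\sqrt\nu)$-cut at $y$.*

*Proof.* 1) Write $g=g(y)$. By (6),
$$\phi(y+d)\le a(y)+2\nu+g^\top d+2\|d\|^2/\mu.$$
Take $z=y-\mu g/4$, $b=a(y)+2\nu-\mu\|g\|^2/8$ and $\ell=\ell_y$. Then $\phi(z)\le b$, and
$$\ell(y)-b=\mu\|g\|^2/8-3\nu\ge\rho\|g\|-2\rho^2/\mu-3\nu.$$

2) Let $\rho=\mu/8$ and $z_0=y$. Given $z_k\in B(y,\rho)$, form $M$ at $z_k$, let $d_k$ solve the tangent program

$$\begin{array}{ll}\text{minimize}& g(z_k)^\top d+\frac14M(d)\\ \text{subject to}&\|z_k+d-y\|\le\rho,\end{array} \tag{8}$$

and put $z_{k+1}=z_k+d_k/4$.

Let $z^*$ minimize $\phi$ on $B(y,\rho)$, and put $e_k=\phi(z_k)-\phi(z^*)$ and $d^*=z^*-z_k$. The vectors $d_k$, $d^*$ and $d_k-d^*$ have norm at most $\mu/4$. Using the upper bound in (7), the optimality of $d_k$, and then the lower bound in (7), we get

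$$\begin{aligned}4(e_{k+1}-e_k)&\le\nabla\phi(z_k)^\top d_k+\tfrac14M(d_k)\\&\le\nabla\phi(z_k)^\top d^*+\tfrac14M(d^*)+\nu\ \le\ -e_k+\nu.\end{aligned}$$

Since $e_0\le\rho\|\nabla\phi(y)\|\le7\rho\le1$, it follows that $e_k\le(3/4)^k+\nu$. Thus $e_k\le2\nu$ for $k=\lceil\log_{4/3}(1/\nu)\rceil=O(L)$.

Put $z=z_k$, $b=a(z)+\nu$ and $\ell=\ell_z$. For $u\in B(y,\rho)$, inequality (6) gives
$$-2\nu\le\phi\big(z+\sqrt\nu(u-z)\big)-\phi(z)\le\sqrt\nu\,\nabla\phi(z)^\top(u-z)+\nu.$$
Hence $g(z)^\top(u-z)\ge-4\sqrt\nu$ and $\ell(u)\ge b-6\sqrt\nu$. Minimizing over $u$ proves the claim. ∎

## 6. The combined algorithm

Figure 1 combines cuts in a phase of serious steps and null steps. A phase either lowers an upper bound $\beta$ for $\min\phi$ by $\Delta/2$, or certifies that $\beta$ is within $\Delta$ of $\min\phi$.

> **One phase**
>
> Data: $(x_0,\beta_0)$ with $\phi(x_0)\le\beta_0$, and parameters $\Delta,\rho>0$, $0<\tau\le1$.
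>
> 1. Put $x=v=x_0$, $\beta=\beta_0$ and $J=\lfloor2\Delta\tau^2/\rho^2\rfloor+1$.
> 2. Compute a $(\rho,\tau\Delta/4)$-cut $(z,b,\ell)$ at $y=(1-\tau)x+\tau v$.
> 3. *Serious step*, if $b\le\beta-\tau\Delta/4$. Replace $(x,\beta)$ by $(z,b)$. If $\beta\le\beta_0-\Delta/2$, return $(x,\beta)$ and report success. Otherwise go to step 2.
> 4. *Null step*, if $b>\beta-\tau\Delta/4$. If $\nabla\ell=0$, or if this is the $J$th null step, return $(x,\beta)$ and report failure. Otherwise replace $v$ by the projection of $v-\frac\rho\tau\frac{\nabla\ell}{\|\nabla\ell\|}$ onto $B(x_0,\sqrt{2\Delta})$, and go to step 2.

**Fig. 1.**

**Lemma 4.** *A phase uses at most $2/\tau+2\Delta\tau^2/\rho^2+2$ cuts. If it fails, then $\min\phi>\beta_0-\Delta$.*

*Proof.* There are at most $\lceil2/\tau\rceil$ serious steps and $J$ null steps, which gives the count.

Suppose $\min\phi\le l:=\beta_0-\Delta$. Let $u$ be the first point with $\phi(u)\le l$ on the segment from $x_0$ to the minimizer of $\phi$. Either $u=x_0$, or $\phi(u)=l$ and $\nabla\phi(u)^\top(x_0-u)\ge0$. In both cases (6) gives $\|x_0-u\|^2\le2\Delta$.

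At a null step we have $\ell(x)\le\phi(x)\le\beta$ and $\beta>\beta_0-\Delta/2$. Therefore
$$\tau\ell(v)=\ell(y)-(1-\tau)\ell(x)>\tau(\beta-\Delta/2)+\rho\|\nabla\ell\|>\tau l+\rho\|\nabla\ell\|.$$
Since $\ell(u)\le l$, we obtain $\nabla\ell^\top(v-u)>(\rho/\tau)\|\nabla\ell\|$. So $\nabla\ell\ne0$, and the update of $v$ reduces $\|v-u\|^2$ by at least $\rho^2/\tau^2$. As $J\rho^2/\tau^2>2\Delta$, there cannot be $J$ null steps. ∎

The full method is given in Figure 2. Its two variants differ only in the cuts and in the parameters:

$$\begin{array}{lll}\text{Newton cuts:}&\rho=\mu/8,&\tau=\min\{1,(\rho^2/\Delta)^{1/3}\},\\ \text{Cauchy cuts:}&\rho=\frac14(\tau^3\Delta)^{1/2},&\tau=\sqrt\mu.\end{array} \tag{9}$$

> **Combined algorithm for (1)**
>
> 1. Put $c=0$, $\beta=f(0)+1$ and $\Delta_0=\sigma^2/100$.
> 2. Run a phase from $(c,\beta)$ with $\Delta=\Delta_0$, and call the result $(x,\beta)$. If the phase succeeds, replace $c$ by $x$ and repeat step 2.
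> 3. Freeze $c$ and put $G=\Delta_0$.
> 4. While $G>\mu\Delta_0$, update $(x,\beta)$ by a phase with $\Delta=G/2$, and replace $G$ by $3G/4$.
> 5. Return $x$.

**Fig. 2.**

**Theorem 1.** *Let $\mathcal F\in\mathcal P$ and $\sigma^2\le\epsilon\le\sigma\le1/2$. The algorithm in Figure 2 returns an $(\epsilon,\sigma)$-critical point.*

1. *With Newton cuts it uses $O(\epsilon^{-2/3}\sigma^{-4/3}L^2)$ second-order evaluations and tangent programs (8).*
2. *With Cauchy cuts it uses $O(\epsilon^{-1/2}\sigma^{-2}L)$ first-order evaluations.*

*Proof.* 1) We first check that the required cuts are available. The inequality $\phi(x)\le\beta$ holds initially, and moving the center to $x$ preserves it. Hence $\|x-c\|^2\le\beta-\inf f\le2$ throughout. Since $\|v-x_0\|\le1$, we have $\|y-c\|\le3$.

Every phase has $\Delta\ge\mu\Delta_0/2$ and $\tau\ge\mu/8$. Therefore $3\nu\le6\sqrt\nu\le\tau\Delta/8$. For Cauchy cuts we also have $2\rho^2/\mu=\tau\Delta/8$. In both variants, Lemma 3 thus supplies $(\rho,\tau\Delta/4)$-cuts.

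2) When step 2 ends, Lemma 4 gives $\phi(c)-\min\phi\le\Delta_0$ and $\beta-\min\phi\le\Delta_0$. Step 4 preserves the inequality $\beta-\min\phi\le G$. Indeed, a success lowers $\beta$ by at least $G/4$, and a failure shows that $\beta-\min\phi<G/2$.

At the end, $\phi(x)-\min\phi\le\mu\Delta_0$. The upper bound in (6) now gives $\|\nabla\phi(x)\|\le2\sqrt{\Delta_0}$. The lower bound shows that $x$ and $c$ both lie within $\sqrt{2\Delta_0}$ of the minimizer of $\phi$. Thus
$$\|\tilde g(x)\|\le\|\nabla\phi(x)\|+2\|x-c\|+\nu\le8\sqrt{\Delta_0}+\nu\le\sigma.$$
Since $\tilde g(x)\in\delta_\epsilon f(x)$, the point $x$ is $(\epsilon,\sigma)$-critical.

3) As $\beta\ge\inf f$, step 2 has at most $4/\Delta_0$ successes. The total number of phases is therefore $O(\sigma^{-2}+\log(1/\mu))=O(\sigma^{-2}L^{1/3})$.

By (9) and Lemma 4, each phase uses $O(1/\tau)$ cuts. This amounts to $O((\sigma L/\epsilon)^{2/3})$ Newton cuts of $O(L)$ evaluations each, or to $O((L/\epsilon)^{1/2})$ Cauchy cuts of one evaluation each. Multiplying gives both bounds. ∎

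## 7. Limits of first-order evaluations

Both lower bounds rest on the resisting argument of [4], which we recall. Let $\mathcal G:\mathbb R^N\to\mathbb S^m$ belong to $\mathcal P$, and let $V\in\mathbb R^{2N\times N}$ have orthonormal columns $v_1,\dots,v_N$. Then $\mathcal F(x)=\mathcal G(V^\top x)$ belongs to $\mathcal P$. Moreover, $x$ is $(\epsilon,\sigma)$-critical for $\mathcal F$ if and only if $V^\top x$ is so for $\mathcal G$.

Call $\mathcal G$ a *chain* if, whenever $v_i^\top x=0$ for all $i\ge k$, the evaluation of $\mathcal F$ at $x$ is determined by $x$ and $v_1,\dots,v_k$.

**Lemma 5.** *Suppose $\mathcal G$ is a chain which has no $(\epsilon,\sigma)$-critical point with last coordinate zero. Then every deterministic method using fewer than $N$ evaluations fails for some $V$.*

*Proof.* Count the returned point as the last query. When the method submits its $k$th point, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points submitted so far. This is possible in $\mathbb R^{2N}$. The chain property determines the answer, consistently with all later choices.

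When the method stops, choose the remaining columns in the same way. The returned point is then orthogonal to $v_N$, so it is not $(\epsilon,\sigma)$-critical. ∎

**Theorem 2.** *There are absolute constants $c_0,\sigma_0>0$ with the following property. Let $\sigma^2\le\epsilon\le\sigma\le\sigma_0$. Every deterministic method using first-order evaluations needs at least $c_0\epsilon^{-1/2}\sigma^{-2}$ of them to find an $(\epsilon,\sigma)$-critical point, for some $\mathcal F\in\mathcal P$ with $n,m=O(\sigma^{-3})$.*

The same exponents occur for smooth almost convex functions [22]. Here the large curvature has to be produced by an eigenvalue, subject to (2). As in [11], we insert convex chains between the stages of a nonconvex function adapted from [4].

*Proof.* 1) Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Let
$$\Phi(t)=\frac\pi2+\arctan t,\qquad \psi(t)=\int_t^\infty\chi(-t')\,dt'.$$
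For a small absolute constant $\alpha\in(0,1]$, put
$$R=20\sigma/\alpha,\qquad T=\lfloor R^{-2}\rfloor,\qquad K=\lfloor\alpha/(10\sqrt\epsilon)\rfloor.$$
Then $KR\le2$, and $T,K\ge2$ if $\sigma_0$ is small.

The variable consists of blocks $x_j=(x_{j,0},\dots,x_{j,K})$, $j=1,\dots,T$, ordered lexicographically. So $N=T(K+1)$. Put
$$a_j=x_{j,0}/R,\qquad b_j=x_{j,K}/R,\qquad b_0=1.$$
Let $z_j=Zx_j\in\mathbb R^K$ be the vector of consecutive differences of
$$(K^{-1/2}x_{j,0},\ x_{j,1},\ \dots,\ x_{j,K-1},\ K^{-1/2}x_{j,K}),$$
and let $z=(z_1,\dots,z_T)$. Define

$$U=\sum_{j=1}^T\big(\psi(a_j)-\chi(b_{j-1})\Phi(a_j)\big),\qquad \mathcal G(x)=\alpha R^2U\,I+\alpha\begin{pmatrix}K^{-2}&z^\top\\ z&-K^{-2}I\end{pmatrix}.$$

The last matrix has the eigenvalues $\pm(K^{-4}+\|z\|^2)^{1/2}$ and $-K^{-2}$. The top eigenvalue of $\mathcal G$ is therefore simple, with gap at least $2\alpha K^{-2}\ge\epsilon$. Thus $r(\epsilon)=1$, and an evaluation returns just the value and the gradient of
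$$f=\alpha R^2U+\alpha(K^{-4}+\|z\|^2)^{1/2}.$$

Since $R^2T\le1$, the gradient and Hessian of $R^2U$ with respect to $x$ are bounded by absolute constants. Also $\|Z\|\le2$ and $f(0)-\inf f\le\alpha\pi$. So $\mathcal G\in\mathcal P$ if $\alpha$ is small.

We have $\chi(0)=\chi'(0)=0$, and each difference involves only adjacent coordinates. Hence, if all coordinates from the $k$th on vanish, so do all partial derivatives of $f$ beyond the $k$th. So $\mathcal G$ is a chain.

2) Suppose $b_T=0$ and $\|\nabla f(x)\|\le\sigma$. Then $\gamma=\nabla f(x)/\alpha$ satisfies $\|\gamma\|\le R/20$. Its blocks are
$$\gamma_j=-F_j+Z^\top y_j,\qquad y=z/(K^{-4}+\|z\|^2)^{1/2}.$$
Here $F_j=-\nabla_{x_j}(R^2U)$ is nonnegative and supported on the two ends of the block.

The vector $e=(1,K^{-1/2},\dots,K^{-1/2},1)$ satisfies $Ze=0$ and $\|e\|\le2$. Therefore
$$\|F_j\|_1=-e^\top\gamma_j\le2\|\gamma_j\|\le R/10, \tag{10}$$
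and $\|Z^\top y_j\|\le3\|\gamma_j\|$.

Up to sign, each entry of $y_j$ is a partial sum of at most $K$ entries of $Z^\top y_j$, with the first entry weighted by $\sqrt K$. By Cauchy–Schwarz, $\|y_j\|\le\sqrt2K\|Z^\top y_j\|$. Thus
$$\|y\|\le5K\|\gamma\|\le KR/4\le1/2.$$
This implies $\|z\|\le2K^{-2}\|y\|\le R/(2K)$. Summing the entries of $z_j$ now gives
$$R|a_j-b_j|\le K\|z_j\|\le R/2.$$

Let $j$ be the first index with $b_j<1$. Then $b_{j-1}\ge1$ and $a_j\le2$. The first entry of $F_j$ is
$$R\big(\chi(-a_j)+\Phi'(a_j)\big)\ge R/5,$$
which contradicts (10). Lemma 5 applies, and $N$ is of order $\epsilon^{-1/2}\sigma^{-2}$. ∎

*Remark.* In this example the multiplicity equals one everywhere. A multiplicity oracle would therefore not help a first-order method.

## 8. Limits of higher-order evaluations

It remains to show that the Newton variant of Theorem 1 is optimal up to logarithmic factors, even among methods which know the visible part of $\mathcal F$ to all orders.

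**Theorem 3.** *There are absolute constants $c_0,\sigma_0>0$ with the following property. Let $\sigma^2\le\epsilon\le\sigma\le\sigma_0$. Every deterministic method using complete evaluations needs at least $c_0\epsilon^{-2/3}\sigma^{-4/3}$ of them to find an $(\epsilon,\sigma)$-critical point, for some $\mathcal F\in\mathcal P$ with $n,m=O(\sigma^{-3})$.*

As in [5], a separable potential pushes each coordinate from 0 to 1. We couple neighboring coordinates through eigenvalues which stay invisible until they are nearly active. The difficulty is that a method may move uphill and make many eigenvalues visible at once, so that their gradients average to a short vector. The proof has to exclude such points as well.

*Proof.* 1) *Construction.* Put
$$K=32\lceil(\sigma/\epsilon)^{2/3}\rceil,\qquad h=10^6K\epsilon,\qquad N=\lfloor h^{-2}\rfloor.$$
For small $\sigma_0$ we have $h\le1$, and $N$ is of order $\epsilon^{-2/3}\sigma^{-4/3}$.

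Let $\vartheta(t)=\min\{1,|t|,|t-1|\}$. Define $\Upsilon'$ by convolving $\operatorname{sign}(t-1)\,(\vartheta(t)-\frac1{2K})_+$ with a smooth probability density supported in $[-\frac1{4K},\frac1{4K}]$, and let $\Upsilon$ be a primitive. Then $\Upsilon$ is constant near 0, and
$$|\Upsilon'|\le1,\qquad|\Upsilon''|\le1,\qquad (t-1)\Upsilon'(t)\ge0,\qquad |\Upsilon'(t)|\ge\vartheta(t)-1/K. \tag{11}$$
With $\chi$ from Section 7, define $\omega$ by $\omega(0)=0$ and $\omega'(t)=\chi(Kt-1)/(2K)$.

For $x\in\mathbb R^N$ put $\xi=x/h$, $\xi_0=1$ and $z_i=\xi_{i-1}-\xi_i$. Let
$$\mathcal G(x)=\frac{h^2}{10}\sum_{i=1}^N\big(\Upsilon(\xi_i)+\omega(z_i)\big)\,I+\frac h{10}\operatorname{diag}\Big(\frac3K,z_1,\dots,z_N\Big).$$
Since $h^2N\le1$, the three inequalities in (2) hold with the constants $4/10$, $5/10$ and $3/10$. So $\mathcal G\in\mathcal P$.

Because $10\epsilon/h\le1/K$, the entry $z_i$ is visible only if $z_i>2/K$. Likewise, the entry $3/K$ is visible only if all $z_i<4/K$.

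Suppose $\xi_i=0$ for $i\ge k$. For $i>k$, the entry $z_i$ is then invisible, and the terms $\Upsilon(\xi_i)$ and $\omega(z_i)$ are locally constant. We take coordinate vectors as eigenvectors. The forms (3) vanish, $P$ is locally constant, and $P\mathcal G$ depends locally only on $x_1,\dots,x_k$. So $\mathcal G$ is a chain for complete evaluations.

2) *The enlarged subgradients.* These have the form $h\gamma/10$, with
$$\gamma_i=\Upsilon'(\xi_i)-\eta_i+\eta_{i+1},\qquad \eta_i=\omega'(z_i)+y_i/h\quad(1\le i\le N),\qquad\eta_{N+1}=0,$$
where $(y_0,\dots,y_N)$ is a probability vector supported on the visible entries. For $1\le i\le N$ we have
$$\eta_i\ge0,\qquad \eta_i>0\ \Rightarrow\ z_i>\frac1K,\qquad y_i>0\ \Rightarrow\ \eta_i\ge\frac1{2K}. \tag{12}$$

We claim that $\xi_N=0$ implies
$$\|\gamma\|^2\ge2^{-13}\min\{K,\ 1/(hK)\}. \tag{13}$$
This proves the theorem. Indeed, $K^3\epsilon^2\ge\sigma^2$ and $\epsilon\ge\sigma^2$, so (13) gives
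$$\|h\gamma/10\|^2\ge\frac{\min\{h^2K,\ h/K\}}{100\cdot2^{13}}\ge\frac{10^6\sigma^2}{100\cdot2^{13}}>\sigma^2,$$
and Lemma 5 applies.

3) *Blocks.* Split $\{1,\dots,N\}$ into blocks by cutting between $i-1$ and $i$ whenever $\eta_i=0$. Consider a block $I=\{a,\dots,b\}$ of size $n_I$, and let $\gamma_I$ be the restriction of $\gamma$ to it. We have $\eta_{b+1}=0$. By (12), $\xi$ decreases by more than $1/K$ at each step within $I$.

Let $j$ be the first index in $I$ with $\xi_j\le1$, or $j=b+1$ if there is none. If $j>a$, then $\eta_a=0$. This holds by definition for $a>1$, and because $z_1<0$ for $a=1$. Telescoping and (11) give
$$\sum_{i=a}^{j-1}\gamma_i\ge\sum_{i=a}^{j-1}|\Upsilon'(\xi_i)|,\qquad -\sum_{i=j}^{b}\gamma_i\ge\sum_{i=j}^{b}|\Upsilon'(\xi_i)|.$$
Since $\eta_i=\sum_{k=i}^b(\Upsilon'(\xi_k)-\gamma_k)$ for $i\in I$, we conclude that
$$\sum_{i\in I}|\Upsilon'(\xi_i)|\le\sqrt{n_I}\,\|\gamma_I\|,\qquad \max_{i\in I}\eta_i\le2\sqrt{n_I}\,\|\gamma_I\|. \tag{14}$$

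Suppose $n_I\ge32$, and put $t=\min(n_I,K)/(16K)$, so that $2/K\le t\le1/16$. The values $\xi_i$, $i\in I$, are $1/K$-separated. Hence at most $4tK+2\le n_I/2$ of them have $\vartheta(\xi_i)<t$. The others have $|\Upsilon'(\xi_i)|\ge t/2$ by (11). With (14) this yields
$$\|\gamma_I\|\ge\frac{\sqrt{n_I}\,\min(n_I,K)}{64K}. \tag{15}$$
If some block has $n_I\ge K$, then (13) follows from (15). We may therefore assume that all blocks have $n_I<K$.

4) *The case $y_0=0$.* Consider a block containing an index $i$ with $y_i>0$. We show that
$$n_I^{3/2}\le2^{12}K\|\gamma_I\|.$$
For $n_I\ge32$ this follows from (15). For $n_I<32$, relations (12) and (14) give $1\le4K\sqrt{n_I}\|\gamma_I\|$, and we multiply by $n_I^{3/2}$.

Using (14) once more, we find that every block satisfies
$$\sum_{i\in I}y_i/h\le2^{13}K\|\gamma_I\|^2.$$
Summing over the blocks gives $1/h\le2^{13}K\|\gamma\|^2$, which implies (13).

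5) *The case $y_0>0$.* Now all $z_i<4/K$. Let $j\ge0$ be the last index with $\xi_j\ge3/4$. Since $\xi_N=0$, we have $j+K/8<N$, and the values $\xi_{j+1},\dots,\xi_{j+K/8}$ lie in $[1/4,3/4]$. At each of them $\Upsilon'\le-1/8$.

Let $b$ be the last index of the block containing $j+K/8$. Then $b-j\le2K$ and $\eta_{b+1}=0$. Since $\Upsilon'(\xi_i)\le0$ for all $i>j$,
$$\sum_{i=j+1}^b\gamma_i=\sum_{i=j+1}^b\Upsilon'(\xi_i)-\eta_{j+1}\le-K/64.$$
By Cauchy–Schwarz, $\|\gamma\|^2\ge2^{-13}K$. This completes the proof of (13). ∎

For the examples in Theorems 2 and 3 we have $L=O(\log(1/\sigma))$. Together with Theorem 1, they establish the table in Section 1.

*Remark.* Our bounds count evaluations and tangent programs, not arithmetic operations, and a second-order evaluation costs more than a first-order one. The lower bounds are proved for deterministic methods which see only the visible part of the spectrum. They leave open the range $\epsilon<\sigma^2$, and the smaller class in which the third derivative of $\mathcal F$ is also uniformly bounded.

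## References

1. A. d'Aspremont, *Smooth optimization with approximate gradient*, SIAM J. Optim., 19 (2008), pp. 1171–1183.
2. C. Bao, C. Ding, F. Feng, J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362.
3. G. Bareilles, F. Iutzeler, J. Malick, *Harnessing structure in composite nonsmooth minimization*, SIAM J. Optim., 33 (2023).
4. Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.
5. Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Math. Programming, 185 (2021), pp. 315–355.
6. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS 2020, arXiv:2003.08078.
7. J. Cullum, W.E. Donath, P. Wolfe, *The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices*, Math. Programming Studies, 3 (1975), pp. 35–55.
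8. D. Drusvyatskiy, C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Programming, 178 (2019), pp. 503–558.
9. S.P. Karimireddy, S.U. Stich, M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413.
10. G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Programming, 149 (2015), pp. 1–45.
11. H. Li, Y. Tian, J. Zhang, A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, NeurIPS 2021.
12. J. Li, S. Pan, *Optimal oracle complexity for weakly convex optimization*, arXiv:2608.03246.
13. Y.-H. Li, V. Cevher, *Convergence of the exponentiated gradient method with Armijo line search*, arXiv:1712.08480.
14. Y. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Programming, 110 (2007), pp. 245–259.
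15. D. Noll, P. Apkarian, *Spectral bundle methods for non-convex maximum eigenvalue functions: first-order methods*, Math. Programming, 104 (2005), pp. 701–727.
16. D. Noll, P. Apkarian, *Spectral bundle methods for non-convex maximum eigenvalue functions: second-order methods*, Math. Programming, 104 (2005), pp. 729–747.
17. F. Oustry, *A second-order bundle method to minimize the maximum eigenvalue function*, Math. Programming, 89 (2000), pp. 1–33.
18. M.L. Overton, *On minimizing the maximum eigenvalue of a symmetric matrix*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 256–268.
19. S. Pan, T. Zheng, J. Li, *Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization*, arXiv:2609.14235.
20. H.R. Stahl, *Proof of the BMV conjecture*, Acta Math., 211 (2013), pp. 255–290, arXiv:1107.4875.
21. Q. Wu, Z. Gu, J. Yang, *Lower bounds for nonconvex-concave minimax optimization*, arXiv:2609.14233.
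22. D. Zhou, Q. Gu, *Lower bounds for smooth nonconvex finite-sum optimization*, arXiv:1901.11224.
23. *An order-optimal second-order algorithm for nonconvex–concave minimax optimization*, arXiv:2612.42152.
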